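\documentclass[10pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\operatorname{Prob}}
\newcommand{\attn}{\operatorname{attn}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\TC}{\operatorname{TC}}
\newcommand{\T}{\mathbf{T}}

\title{The Exact Approximation Error of Self-Attention\\ in Distribution Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The attention operator of Liu and Zhou embeds a distribution of tokens into a function space, and a Transformer reads this function on a set of queries. They asked what happens when the queries are the input tokens themselves, as in self-attention, instead of a fixed or learned set. We answer with an exact formula. The input is a bag of order $n=e^{\theta d}$ sentence fragments. The tokens of a sentence have $d$ coordinates, each generated from an arbitrary joint law on a finite alphabet. We prove that a self-attention layer can join two groups of tokens if and only if their mutual information exceeds $\log n$, apart from finitely many critical values of $\theta$. Iterating this rule $L$ times gives the limiting error of the best Transformer with $L$ self-attention layers.

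A network of width $O(d)$ attains this error. It is not improved by unlimited width, by weights and head counts as large as $e^{cd}$, or by further cross-attention layers with $n^{1-\gamma}$ learned queries. In contrast, $n^{1+\gamma}$ queries can replace self-attention. We also determine the Bayes error, which is governed by a multivariate mutual information. The two formulas identify the context lengths at which Transformers of every bounded depth fail on a statistically solvable problem. Such lengths exist even when the words of a sentence are independent samples from a latent topic. The lower bounds are unconditional and hold for multi-layer softmax encoders.
\end{abstract}

\section{Introduction}

A Transformer encoder \citep{vaswani} sees its input as a distribution of tokens, so probability measures are a natural domain for its theory \citep{furuya}. \citet{liuzhou} developed this view within distribution regression. They showed that the attention operator $\mu\mapsto\int k(\cdot,x)f(x)\,d\mu(x)$ is injective, evaluated it on a query set $\T$, and derived approximation and generalization bounds for Barron functionals of it. Their query set is a fixed mesh. In applications the queries are either learned, as in prompt tuning, the Perceiver and the Q-former \citep{lester,jaegle,blip}, or taken from the input, as in self-attention. Section 4.2 of their paper leaves the mechanism of self-attention as an open question.

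Injectivity cannot settle this question. What matters is which information a network of reasonable size can use. We study contexts made of many independent sentence fragments whose boundaries have been erased. Tokens $Z_1,\dots,Z_r$ of the same sentence are dependent, and to predict a label attached to the sentence the network must find the tokens that belong together. For a context length of order $n$, put $S_0(a)=\{a\}$ and
\begin{equation}\label{eq:rule}
S_{\ell+1}(a)=\bigcup\Big\{S_\ell(b):\ I\big(Z_{S_\ell(a)};Z_{S_\ell(b)}\big)>\log n\Big\},
\end{equation}
where $I$ is mutual information. Our main result says that, asymptotically, the best Transformer with $L$ self-attention layers predicts at token $a$ exactly as well as an observer who is shown the tokens $Z_{S_L(a)}$ and nothing else.

Earlier lower bounds mostly treat one task at a time. \citet{zweig} separated pairwise from pooled architectures with analytic activations, and \citet{altabaa} separated content-dependent from uniform attention on a retrieval task. \citet{sanford23} proved that one layer cannot efficiently detect matching triples. \citet{sanford24} obtained depth bounds for multi-hop retrieval that are conditional on a conjecture in parallel computation. \citet{chen} proved unconditional multi-layer bounds for decoders, and showed that analogous bounds for encoders in their bounded-precision model would imply new circuit lower bounds. We bound Lipschitz constants instead of precision and width, so our model is not comparable with theirs and does not meet this barrier. We know of no published result that determines the error of a multi-layer softmax encoder for a general family of token distributions.

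Several ideas in the proofs are borrowed. Restrictions and circuit simulations were applied to hard attention by \citet{hahn} and \citet{hao}. The plan of planting a pattern, bounding sensitivities by the switching lemma of \citet{hastad}, and tracking the subpattern on which each gate depends is due to \citet{rossman}. Here it is refined to an argument that loses nothing at any attention layer and is sharp in the mutual information. The threshold $\log n$ for matching two correlated records is known from database alignment \citep{dai,shirani}, and log-likelihood scores are a familiar way to make softmax compute a posterior \citep[see, e.g.,][]{chedid}. The partition in our formula for the Bayes error is the info-clustering partition of \citet{chan}.

The contributions are the following.
\begin{itemize}
\item We prove a nonasymptotic locality theorem for self-attention. It holds for every joint law of the tokens, every width and every attention mask (Theorem~\ref{thm:local}).
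\item For sentences with independent coordinates, we determine the limiting error of the best Transformer at every depth (Theorem~\ref{thm:exact}) and the limiting Bayes error (Theorem~\ref{thm:bayes}). This decides when bounded-depth Transformers are statistically optimal.
\item We show that the number of learned queries needed to replace self-attention is $n^{1\pm o(1)}$ (Theorems~\ref{thm:exact} and~\ref{thm:query}).
\item We find the exact number of self-attention layers needed for a corresponding family of scalar functionals on $P(\Omega)$ (Theorem~\ref{thm:scalar}).
\end{itemize}

Section 2 defines the networks and the data. Section 3 states the results, Section 4 discusses them, and Section 5 contains the proofs. The appendix proves the form of the switching lemma that we use.

\section{Motivation and Definitions}

Logarithms are natural and $[r]=\{1,\dots,r\}$. The set $\Omega$ is a compact subset of a Euclidean space, and $P(\Omega)$ is the set of Borel probability measures on it. For a random vector $Z$ with law $\Pi$, we write $Z_S=(Z_a)_{a\in S}$ and denote its law by $\Pi_S$.

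\subsection{Self-attention layers and query layers}

To compare the two kinds of queries we allow both in one network. Let $\T$ be a nonempty finite set, disjoint from $\Omega$. Its elements are the fixed or learned queries, which we call \emph{prompts}. For $\mu\in P(\Omega)$ put $\bar\mu=\mu+\sum_{t\in\T}\delta_t$.

\begin{definition}\label{def:net}
A \emph{Transformer} computes states $h_j(x)$, for $x\in\Omega\cup\T$ and $0\le j\le D$, in a separable Hilbert space. The embedding $h_0$ is any bounded measurable map. A \emph{head} of layer $j$ consists of a bounded measurable mask $\kappa\ge0$, a score $s$ and a value map $v$, and computes
\[
\attn(x)=\frac{\int\kappa(x,x')\,e^{s(h_{j-1}(x),h_{j-1}(x'))}\,v\big(h_{j-1}(x),h_{j-1}(x')\big)\,d\bar\mu(x')}{\int\kappa(x,x')\,e^{s(h_{j-1}(x),h_{j-1}(x'))}\,d\bar\mu(x')},
\]
with $0/0=0$. The heads of the layer are combined by a feed-forward map:
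\[
h_j(x)=F_j\big(h_{j-1}(x),\attn_1(x),\attn_2(x),\dots\big).
\]
The output is $\varphi(\mu,x)=\langle e,h_D(x)\rangle$ for a unit vector $e$. A scalar functional is obtained as $\varphi(\mu)=\varphi(\mu,t_0)$ for a prompt $t_0$.

A layer is a \emph{query layer} if all its masks vanish on $\Omega\times\Omega$, and a \emph{self-attention layer} otherwise. For $\Lambda\ge2$, the class $\cH(L,D,\Lambda,q)$ consists of the Transformers such that
\begin{itemize}
\item there are $D$ layers, at most $L$ of them are self-attention layers, and $|\T|\le q$;
\item each layer has at most $\Lambda$ heads, and $\|v\|\le\Lambda$ for each head;
\item all the maps $s$, $v$ and $F_j$ are $\Lambda$-Lipschitz in each argument.
\end{itemize}
\end{definition}

\begin{remark}\label{rem:class}
In a query layer, prompts may attend to everything and tokens may attend to prompts. This covers mean pooling and cross-attention. A usual softmax Transformer with regularized layer normalization satisfies Definition~\ref{def:net} with $\Lambda$ polynomial in its width, its largest weight and the inverse of the regularizer. The Barron targets $\Phi(\int k(\cdot,x)f(x)\,d\mu)$ of \citet{liuzhou} need no self-attention layer. They belong to $\cH(0,1,\Lambda,1)$, with $h_0(x)=f(x)k(\cdot,x)$ and with $\Lambda$ determined by the Barron constant and the bounds on $k$ and $f$.
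\end{remark}

\subsection{Contexts and receptive fields}

A \emph{sentence} is a random vector with law $\Pi$ on $\Omega^r$, where $r\ge2$. Let $\cF$ be a family of subsets of $[r]$ that contains all singletons and is closed under taking subsets.

\begin{definition}\label{def:context}
Draw independently sentences $Z,Z^1,\dots,Z^n$ with law $\Pi$, types $A_1,\dots,A_n$ uniform on $\cF$, and fair bits $\xi_1,\dots,\xi_n$. The \emph{background} consists of the tokens $Z^i_a$ with $\xi_i=1$ and $a\in A_i$. For $A\subseteq[r]$, let $\mu_A$ be the empirical measure of the background together with the tokens $Z_a$, $a\in A$. If there is no token, $\mu_A$ is an arbitrary fixed measure.
\end{definition}

Nothing marks the tokens of $Z$. When $\cF$ contains all subsets, $Z$ is one of order $n$ complete sentences in $\mu_{[r]}$. The next definition describes dependence that is too weak to be noticed in such a context.

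\begin{definition}\label{def:field}
Fix $0<\gamma\le1$ and $\zeta\ge0$. Two sets $S,S'\subseteq[r]$ are \emph{unlinked} if they are disjoint and
\begin{equation}\label{eq:unlinked}
\Pi_{S\cup S'}(E)\le n^{1-\gamma}\,(\Pi_S\otimes\Pi_{S'})(E)+\zeta\qquad\text{for every Borel set }E.
\end{equation}
Sets $S_\ell(a)\subseteq[r]$, for $a\in[r]$ and $0\le\ell\le L$, form a \emph{system of receptive fields} if $S_0(a)=\{a\}$ and, for all $a,b$ and $\ell<L$, either $S_\ell(b)\subseteq S_{\ell+1}(a)$ or the sets $S_\ell(a)$ and $S_\ell(b)$ are unlinked.
\end{definition}

Subsets of unlinked sets are unlinked. Taking $b=a$ shows that $S_\ell(a)$ increases with $\ell$.

\section{Main Results}

\subsection{Locality of self-attention}

The first theorem says that a token cannot notice the deletion of the part of its sentence that lies outside its receptive field. A prompt cannot notice the sentence at all.

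\begin{theorem}\label{thm:local}
Let $0<\gamma\le1$ and $\beta=\gamma/40$. There are constants $C$ and $n_0$, depending only on $r$ and $\gamma$, with the following property. Let $n\ge n_0$, and let $S_\ell(a)$ be a system of receptive fields with $S_L(a)\in\cF$ for all $a$. Let $\varphi\in\cH(L,D,\Lambda,n^{1-\gamma})$, where $\Lambda^{28D^2}\le n^\beta$. Then, with probability at least $1-C(n^{-\beta}+\zeta)$,
\begin{align}
|\varphi(\mu_{[r]},Z_a)-\varphi(\mu_{S_L(a)},Z_a)|&\le n^{-\beta/(5D)}\qquad\text{for all }a\in[r],\label{eq:loc1}\\
|\varphi(\mu_{[r]},t)-\varphi(\mu_\emptyset,t)|&\le n^{-\beta/(5D)}\qquad\text{for all }t\in\T.\label{eq:loc2}
\end{align}
\end{theorem}

The theorem places no restriction on where the network attends. In particular, it rules out strategies in which unrelated tokens of the background serve as memory or as relays.

\subsection{Exact approximation error}

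We now pass to a family of models in which Theorem~\ref{thm:local} is sharp. Let $\Sigma$ be a finite alphabet and let $U=(U_1,\dots,U_r)$ have an arbitrary law $\pi$ on $\Sigma^r$. A sentence is formed from $d$ independent copies $U^{(1)},\dots,U^{(d)}$ of $U$, called its \emph{columns}:
\[
Z_a=\big(a;\,U_a^{(1)},\dots,U_a^{(d)}\big)\in\Omega=[r]\times\Sigma^d .
\]
We call $a$ the \emph{role} of the token. We fix $\pi$ and let $d\to\infty$ with
\[
n=\lceil e^{\theta d}\rceil,\qquad 0<\theta<\min_aH(U_a),
\]
where $H$ is entropy. Thus the token dimension is of order $\log n$, and a typical token occurs only once.

For a family $\cP$ of disjoint nonempty subsets of $[r]$, its total correlation is
\[
\TC(\cP)=\sum_{B\in\cP}H(U_B)-H(U_{\cup\cP}).
\]
We assume throughout that $\TC(\cP)\ne(|\cP|-1)\theta$ whenever $|\cP|\ge2$. This excludes finitely many values of $\theta$. For large $d$, the rule \eqref{eq:rule} then reads
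\begin{equation}\label{eq:S}
S_0(a)=\{a\},\qquad S_{\ell+1}(a)=\bigcup\Big\{S_\ell(b):\ I\big(U_{S_\ell(a)};U_{S_\ell(b)}\big)>\theta\Big\}.
\end{equation}
After at most $r^2$ steps these sets reach their limits $S_\infty(a)$.

Let $\cF$ contain all subsets of $[r]$. Fix a role $a$ and a function $g:\Sigma^r\to[-1,1]$. The input is $(\mu_{[r]},Z_a)$, the response is $y=g(U^{(1)})$, and $\rho$ is their joint law. Put
\[
\cE(\varphi)=\E\big(\varphi(\mu_{[r]},Z_a)-y\big)^2,\qquad
\cV(S)=\E\operatorname{Var}\big(g(U)\mid U_S\big).
\]
The regression function $\varphi_\rho$ minimizes $\cE$, and $\cE(\varphi)-\cE(\varphi_\rho)=\|\varphi-\varphi_\rho\|_\rho^2$.

\begin{theorem}\label{thm:exact}
For each $0<\gamma\le1$ there are constants $C_1,c_1>0$, depending only on $\pi$, $\theta$ and $\gamma$, such that
\[
\inf_{\varphi\in\cH(L,D,\Lambda,q)}\cE(\varphi)=\cV\big(S_L(a)\big)+o(1)\qquad(d\to\infty),
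\]
uniformly over all parameters satisfying
\begin{equation}\label{eq:range}
0\le L<D,\qquad C_1d\le\Lambda\le e^{c_1d/D^2},\qquad 1\le q\le n^{1-\gamma}.
\end{equation}
This value is attained with one prompt, dot-product heads masked by role, ReLU feed-forward maps, and width and weights $O(d)$.
\end{theorem}

To obtain the approximation error we also need the Bayes error. Choose a partition $\cP_*$ of $[r]$ that minimizes
\begin{equation}\label{eq:partition}
\sum_{B\in\cP}\big(H(U_B)-\theta\big),
\end{equation}
and let $S_*(a)$ be its block containing $a$.

\begin{theorem}\label{thm:bayes}
We have $S_\infty(a)\subseteq S_*(a)$ and $\cE(\varphi_\rho)=\cV(S_*(a))+o(1)$. Consequently, uniformly in the range \eqref{eq:range},
\begin{equation}\label{eq:main}
\inf_{\varphi\in\cH(L,D,\Lambda,q)}\|\varphi-\varphi_\rho\|_\rho^2
=\E\Big(\E\big[g(U)\mid U_{S_*(a)}\big]-\E\big[g(U)\mid U_{S_L(a)}\big]\Big)^2+o(1).
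\end{equation}
Some fixed $L$ makes this error tend to zero for every $g$ if and only if $S_\infty(a)=S_*(a)$.
\end{theorem}

The Bayes predictor can use evidence spread over many groups of tokens at once. A Transformer can use it only if it can be collected through pairs of groups, each pair sharing more than $\log n$ nats. The difference appears in the simplest two-stage model of a sentence.

\begin{example}[Words drawn from a topic]\label{ex:topic}
Let $U_1,\dots,U_r$ be conditionally i.i.d.\ given a latent variable. Put
\[
\theta_1=I(U_1;U_2),\qquad \theta_2=\frac1{r-1}\sum_{i=1}^{r-1}I(U_{i+1};U_{[i]}).
\]
The summands are nondecreasing in $i$. Hence $\theta_1\le\theta_2$, and the total correlation of $j$ single words is at most $(j-1)\theta_2$, with equality for $j=r$. It follows that \eqref{eq:partition} is minimized by one block when $\theta<\theta_2$ and by singletons when $\theta>\theta_2$. There are therefore three regimes.
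\begin{center}
\begin{tabular}{lcc}
\hline
Context length $e^{\theta d}$ & Best Transformer, any $L\ge1$ & Bayes predictor\\
\hline
$\theta<\theta_1$ & $0$ & $0$\\
$\theta_1<\theta<\theta_2$ & $\cV(\{a\})$ & $0$\\
$\theta>\theta_2$ & $\cV(\{a\})$ & $\cV(\{a\})$\\
\hline
\end{tabular}
\end{center}
In the middle regime the context determines the response with high probability, yet no Transformer in the range \eqref{eq:range} improves on ignoring the context.

For instance, let $U_a=X\varepsilon_a$, where $X$ is a uniform sign and the $\varepsilon_a$ are independent signs with mean $\lambda\in(0,1)$. Put $\psi(x)=\frac12[(1+x)\log(1+x)+(1-x)\log(1-x)]$. Then $\theta_1=\psi(\lambda^2)$, and $\theta_2\to\psi(\lambda)$ as $r\to\infty$. Since $\psi(\lambda^2)/\psi(\lambda)\sim\lambda^2$ as $\lambda\to0$, the longest context a Transformer can use may be an arbitrarily small power of the longest context that is statistically usable.
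\end{example}

\begin{example}[Markov sentences]\label{ex:markov}
Let $U_1,\dots,U_r$ be a stationary Markov chain, and let $m(\theta)$ be the largest $m\in\{0,\dots,r-1\}$ with $I(U_1;U_{1+m})>\theta$. The mutual information of two disjoint intervals equals that of their nearest endpoints. So in \eqref{eq:S} a radius $R$ becomes $3R+m(\theta)$, and
\[
S_L(a)=\Big\{b\in[r]:\ |b-a|\le m(\theta)\,\frac{3^L-1}{2}\Big\}.
\]
A longer context lowers $m(\theta)$ and raises the depth needed for the same prediction. Growth by a factor of three per layer also appears in the rule-based model of information propagation of \citet{qin}.
\end{example}

\subsection{Query sets and scalar functionals}

By Theorem~\ref{thm:exact} with $L=0$, query layers with $n^{1-\gamma}$ prompts gain nothing from the context. The exponent $1$ is the exact threshold.

\begin{theorem}\label{thm:query}
For every fixed $L$ and $0<\gamma\le1$, there are Transformers $\varphi\in\cH(0,2L+1,C_1d,n^{1+\gamma})$ with $\cE(\varphi)=\cV(S_L(a))+o(1)$.
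\end{theorem}

Finally we consider distribution regression with a scalar functional of $\mu$ alone. Let $\cF$ consist of the proper subsets of $[r]$, so that the background has no complete sentence. Let $y$ be a fair bit, and let the input be $\mu_{[r]}$ if $y=1$ and $\mu_\emptyset$ if $y=0$. We again write $\rho$, $\cE$ and $\varphi_\rho$ for the joint law, the mean squared error and the regression function.

\begin{theorem}\label{thm:scalar}
Suppose that $\TC(\cP)>|\cP|\theta$ for every partition $\cP$ of $[r]$ with at least two blocks. Then $\cE(\varphi_\rho)\to0$ and, uniformly in the range \eqref{eq:range},
\[
\inf_{\varphi\in\cH(L,D,\Lambda,q)}\|\varphi-\varphi_\rho\|_\rho^2=
\begin{cases}
o(1),&\text{if }S_L(a)=[r]\text{ for some }a,\\
\frac14+o(1),&\text{otherwise.}
\end{cases}
\]
\end{theorem}

\section{Conclusion and Discussion}

In the models above, the rule \eqref{eq:S} describes the asymptotic power of self-attention completely. The lower bounds concern the hypothesis space, so they hold for every training method and for all sample sizes in either stage of sampling.

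\subsection{The choice of queries}

A fixed query set must divide its attention among all sentences of the context. With $n^{1-\gamma}$ queries, a typical sentence is seen by none of them, however they were learned. Self-attention supplies a query for each token, and that query is correlated with the tokens it should retrieve. Theorems~\ref{thm:exact} and~\ref{thm:query} show that, for these tasks, a learned query set must be about as large as the context to take over this job.

\subsection{Scaling the FNN layers}

\citet{liuzhou} show that, for Barron functionals, the features of a task can be learned by the FNN on top of a fixed attention operator. By Remark~\ref{rem:class}, these functionals lie at level $L=0$. The conclusion does not extend to higher levels. If $\cV(S_{L+1}(a))<\cV(S_L(a))$, then adapters, wider FNNs and mixtures of experts cannot make up for one missing self-attention layer while their Lipschitz constants stay in the range \eqref{eq:range}. Some restriction on these constants is necessary. Since the attention operator is injective, one prompt followed by an unrestricted readout computes every functional.

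\subsection{Scope of the results}

The sentence length and the alphabet are fixed, and critical values of $\theta$ are excluded. We do not claim that the factor $1/D^2$ in \eqref{eq:range} is optimal. The lower bounds use the presence of incomplete sentences in the background. They also use that the evaluated token is not announced to the others, as when an encoder predicts at all positions at once. The upper bounds are constructions, and we make no claim that gradient descent finds them.

\section{Proof of Main Results}

\subsection{Proof of Theorem~\ref{thm:local}}

\begin{proof}
We replace attention averages by samples, show that the sampled network has low sensitivity, and then follow the influence of $Z$ through the layers. Constants depend only on $r$ and $\gamma$. Put
\[
Q=\lceil n^{\beta/D}\rceil,\quad K=\lfloor\Lambda\rfloor Q,\quad \nu=\lceil5\log_2n\rceil,\quad w=1+DK\nu,\quad J=\lceil n^{7\beta}\rceil .
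\]
Since $\Lambda\ge2$, we have $D\le\sqrt{\log n}$. So $n^{\beta/(20D)}$ exceeds any fixed power of $\log n$ for large $n$, uniformly in $D$. In particular,
\begin{equation}\label{eq:par}
\Lambda^{7D}\le n^{\beta/(4D)},\qquad 64w\le n^{3\beta/D}.
\end{equation}

\textbf{Step 1. A sampled network.}
The \emph{sites} are the prompts, the tokens $Z^i_a$ with $a\in A_i$, and the $r$ tokens of $Z$. Sites are distinguished by their indices, even if their values coincide. There are at most $3rn$ of them. In \emph{run} $A\subseteq[r]$, the \emph{present} sites are the prompts and the $N_A$ tokens that form $\mu_A$.

Let $\bar N=\E N_\emptyset\ge n/4$. By Chebyshev's inequality, $|N_\emptyset-\bar N|\le n^{3/4}$ outside an event of probability $r^2n^{-1/2}$. Then $|\log(N_A/\bar N)|\le\eta:=10n^{-1/4}$ for all $A$. Give each prompt the weight $\omega_x=1$ and each other site the weight $\omega_x=1/\bar N$.

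Replace every head by $Q$ \emph{channels}, so that each layer has at most $K$ channels. For every channel $c$ and site $x'$ draw an independent standard Gumbel variable $G_{c,x'}$. The same variables are used in all runs. Put $\tilde h_0=h_0$. In a channel $c$ of a head $(\kappa,s,v)$ of layer $j$, the \emph{candidates} of a present site $x$ are the present sites $x'$ with $\kappa(x,x')>0$. They are ranked by
\begin{equation}\label{eq:rank}
\log\big(\omega_{x'}\kappa(x,x')\big)+s\big(\tilde h_{j-1}(x),\tilde h_{j-1}(x')\big)+G_{c,x'} .
\end{equation}
Almost surely there are no ties. The highest candidate is the \emph{winner}. The head returns the average of $v(\tilde h_{j-1}(x),\tilde h_{j-1}(x'))$ over its $Q$ winners $x'$, or zero if there is no candidate. Applying $F_j$ gives $\tilde h_j(x)$.

By the Gumbel-max identity, given the tokens and the earlier layers, the $Q$ winners are independent samples from the softmax law of the scores \eqref{eq:rank} without the Gumbel terms. The expected distance of the average from its mean is at most $\Lambda/\sqrt Q$. By McDiarmid's inequality, this distance exceeds $\Lambda\eta'$, where $\eta'=(1+\log n)/\sqrt Q$, with probability at most $e^{-(\log n)^2/2}$. A union bound over runs, layers, heads and sites leaves a failure probability at most $C/n$.

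Fix a run, and let $\Delta_j$ be the largest value of $\|\tilde h_j(x)-h_j(x)\|$ over present sites. In each head, the log-weights of the two networks differ by at most $2\Lambda\Delta_{j-1}+\eta$. Their softmax laws therefore differ in $\ell^1$ by at most twice this amount. Hence
\begin{equation}\label{eq:lip}
\Delta_j\le\Lambda\Delta_{j-1}+\Lambda^2\big[(2\Lambda+4\Lambda^2)\Delta_{j-1}+\Lambda(2\eta+\eta')\big]
\le\Lambda^7\Delta_{j-1}+\Lambda^3(2\eta+\eta').
\end{equation}
By \eqref{eq:par}, with probability at least $1-Cn^{-1/2}$, every run satisfies
\begin{equation}\label{eq:sim}
\Delta_D\le\Lambda^{7D}(2\eta+\eta')\le\tfrac12n^{-\beta/(5D)}.
\end{equation}

We record the computation in \emph{transcripts}. For an absent site put $\tau_j(x)=\bot$. For a present site put $\tau_0(x)=x$, and let $\tau_j(x)$ consist of $\tau_{j-1}(x)$ and the transcripts $\tau_{j-1}$ of its winners in layer $j$, listed by channel. Given the token values, $\tau_j(x)$ determines $\tilde h_j(x)$ and all earlier transcripts of $x$. We write $\tau_j^A(x)$ for the transcript in run $A$. By \eqref{eq:sim}, it suffices to show that, with probability at least $1-C(n^{-\beta}+\zeta)$,
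\begin{equation}\label{eq:goal}
\tau_D^{[r]}(Z_a)=\tau_D^{S_L(a)}(Z_a)\quad(a\in[r]),\qquad \tau_D^{[r]}(t)=\tau_D^\emptyset(t)\quad(t\in\T).
\end{equation}

\textbf{Step 2. Sensitivity.}
The \emph{symmetric system} is the same sampled network, with the same $\bar N$, applied to a background with $m\in\{n+1,n+2\}$ indices and without $Z$. It also has at most $3rn$ sites. A site $x$ is \emph{sensitive to} $i$ if flipping $\xi_i$ changes $\tau_D(x)$. Let $X$ be the largest number of indices to which one site is sensitive. We claim that
\begin{equation}\label{eq:sens}
\E X^2\le n^{12\beta}.
\end{equation}

Fix everything except $\xi\in\{0,1\}^m$. Apply $D$ successive random restrictions, each leaving a variable free with probability $p=1/(64w)$. We show that, with high probability, after $j$ restrictions every $\tau_j(x)$ has a decision tree of depth at most $1+jK\nu\le w$. This is clear for $j=0$.

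Suppose it holds for $j-1$, and fix a site $x$ and a channel of layer $j$. For each $x'$ with $\kappa(x,x')>0$, consider the compatible pairs formed by a leaf of the tree for $x$ and a leaf of the tree for $x'$ at which both sites are present. Each pair is a conjunction of at most $2w$ literals and fixes the score \eqref{eq:rank}. List all these conjunctions in decreasing order of score. The first true conjunction identifies the winner and its transcript. By Lemma~\ref{lem:switch} in the appendix, after the next restriction it is found by a tree of depth less than $\nu$, except with probability $(32pw)^\nu=2^{-\nu}$. Running the tree for $\tau_{j-1}(x)$ and then the trees for all channels computes $\tau_j(x)$. This completes the induction, with total failure probability at most $3rnDK2^{-\nu}$.

The composed restriction can be generated from a uniform $\xi$ and an independent set of free variables of density $p^D$. Suppose some site is sensitive at $\xi$ to at least $4wp^{-D}$ indices. By Chebyshev's inequality, more than $w$ of them are free with probability at least $1/2$. In that case its restricted transcript has no tree of depth $w$. Therefore
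\[
\Prob\{X\ge4wp^{-D}\}\le6rnDK2^{-\nu}\le m^{-2}.
\]
Since $X\le m$, and $4wp^{-D}\le n^{6\beta}/16$ by \eqref{eq:par}, we obtain \eqref{eq:sens}.

\textbf{Step 3. Three unlikely events.}
The \emph{shortlist} of a present site $x$ in layer $j$ consists of $x$ and the $J$ highest candidates of $x$ in each channel of that layer, or all candidates if there are fewer. It has at most $2KJ$ elements. Say that a site $x$ \emph{responds to $B$ in run $A$} if $\tau_D^A(x)\ne\tau_D^{A\triangle B}(x)$. In the following events, $B$ and $B'$ range over nonempty members of $\cF$.
\begin{itemize}
\item[(E1)] For some $B$, more than $2^{-r}J$ sites respond to $B$ in run $\emptyset$.
\item[(E2)] For some $B$, in some run $A\in\{\emptyset,B\}$, a shortlist of a prompt contains a site that responds to $B$.
\item[(E3)] For some unlinked $B,B'$, in some run $A\in\{\emptyset,B,B',B\cup B'\}$, one shortlist contains both a site that responds to $B$ and a site that responds to $B'$.
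\end{itemize}
There are at most $C$ choices of $(A,B,B')$, so we may fix one.

Condition the symmetric system with $m=n+1$ on $A_{n+1}=B$ and on a value of $\xi_{n+1}$. This event has probability at least $2^{-r-1}$. The conditioned system has the law of run $\emptyset$ or run $B$, and sensitivity to $n+1$ becomes response to $B$. Before conditioning, the indices are exchangeable. The expected number of sites sensitive to $n+1$ is thus at most $3rn\,\E X/(n+1)\le3rn^{6\beta}$. Markov's inequality gives
\[
\Prob(\mathrm{E1})\le Cn^{6\beta}/J\le Cn^{-\beta}.
\]
The sites in the shortlists of prompts are sensitive to at most $2D|\T|KJX$ indices in total. Since $DK\le n^{3\beta}$, exchangeability gives
\[
\Prob(\mathrm{E2})\le C\,D|\T|KJ\,n^{6\beta-1}\le Cn^{16\beta-\gamma}.
\]

For (E3) take $m=n+2$. Count the ordered pairs $(i,i')$ for which some shortlist contains a site sensitive to $i$ and a site sensitive to $i'$. There are at most $3rnD(2KJX)^2$ of them. By exchangeability and \eqref{eq:sens}, the pair $(n+1,n+2)$ is among them with probability at most $Cn^{32\beta-1}$. Condition on the types $B,B'$ and the bits of these two indices. This shows that the event in (E3) has probability at most $Cn^{32\beta-1}$ when $Z_{B\cup B'}$ has law $\Pi_B\otimes\Pi_{B'}$. The event involves $Z$ only through $Z_{B\cup B'}$. Applying \eqref{eq:unlinked} conditionally on all the other variables, we get
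\[
\Prob(\mathrm{E3})\le C(n^{32\beta-\gamma}+\zeta).
\]
As $\gamma=40\beta$, the three events have total probability at most $C(n^{-\beta}+\zeta)$.

\textbf{Step 4. Induction over the layers.}
Fix an outcome outside (E1)--(E3). At time $j$, call a site $x$ \emph{inert} if $\tau_j^A(x)$ is the same for all $A\subseteq[r]$, and \emph{active} otherwise. Say that $S$ \emph{governs} $x$ if $\tau_j^A(x)=\tau_j^{A\cap S}(x)$ for all $A$. Every superset of a governing set also governs $x$. Write $S^j_a=S_\ell(a)$, where $\ell$ is the number of self-attention layers among the first $j$ layers. We prove the following at every time $j$.
\begin{itemize}
\item[(a)] Every prompt is inert.
\item[(b)] Every site is governed by some $S^j_b$, and $Z_a$ is governed by $S^j_a$.
\end{itemize}
Both statements hold at time $0$, and at time $D$ they imply \eqref{eq:goal}. Assume them at time $j-1$. Below, the words active, inert and governed refer to time $j-1$ unless stated otherwise.

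We use one observation twice.
\begin{itemize}
\item[($*$)] Let $x'$ be active and governed by $S$, and let $A$ be a run. There are a nonempty $B\subseteq S$ and a set $A^\circ\in\{\emptyset,B\}$ such that $\tau_{j-1}^{A^\circ}(x')=\tau_{j-1}^A(x')$ and $\tau_{j-1}^B(x')\ne\tau_{j-1}^\emptyset(x')$.
\end{itemize}
Indeed, if $\tau_{j-1}^A(x')\ne\tau_{j-1}^\emptyset(x')$, take $A^\circ=B=A\cap S$. Otherwise take $A^\circ=\emptyset$ and any $B\subseteq S$ that witnesses the activity of $x'$.

All the sets $S^{j-1}_b$ and their subsets belong to $\cF$. By (b) and ($*$), each active site responds in run $\emptyset$ to some $B\in\cF$. Since (E1) fails, there are at most $J$ active sites.

Say that an active site $x'$ \emph{reaches} $x$ in run $A$ if $x$ is present and one of the following holds: $x'=x$, or in some channel of layer $j$ the site $x'$ is a candidate of $x$ and outranks all inert candidates. This relation has two properties.
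\begin{itemize}
\item It depends on $A$ only through $\tau_{j-1}^A(x)$ and $\tau_{j-1}^A(x')$, because inert transcripts do not vary with $A$.
\item It puts $x'$ in the shortlist of $x$, because either $x'=x$ or at most $J-1$ candidates outrank $x'$.
\end{itemize}
Let $\Gamma(x)$ be the set of active sites that reach $x$ in at least one run. If $x$ is active, then $x\in\Gamma(x)$. In every run, each winner for $x$ is the highest candidate among the inert sites and $\Gamma(x)$. Consequently,
\begin{equation}\label{eq:gamma}
\tau_j^A(x)\text{ depends on $A$ only through }\big(\tau_{j-1}^A(x')\big)_{x'\in\Gamma(x)}.
\end{equation}

To prove (a), suppose that $x'$ reaches a prompt $t$ in run $A$. Apply ($*$). Since $t$ is inert, $x'$ also reaches $t$ in run $A^\circ$, and it responds to $B$ in that run. This is (E2). So $\Gamma(t)$ is empty, and $t$ is inert at time $j$ by \eqref{eq:gamma}.

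To prove (b), let $x$ be a site other than a prompt. In a query layer its candidates are prompts, which are inert. Then $\Gamma(x)\subseteq\{x\}$, and (b) is preserved.

Now let layer $j$ be a self-attention layer. We may assume that $\Gamma(x)$ is nonempty. Choose $x_1=x$ if $x$ is active, and any $x_1\in\Gamma(x)$ otherwise. Let $S=S^{j-1}_a$ govern $x_1$, where we use the index of $x$ if $x$ is a token of $Z$. Take any $x_2\in\Gamma(x)$, governed by $S'=S^{j-1}_b$. We claim that $S$ and $S'$ are not unlinked.

Suppose they are unlinked, and hence disjoint. Then there is a run $A$ in which both $x_1$ and $x_2$ reach $x$. If $x_1=x$, any run in which $x_2$ reaches $x$ will do. If $x$ is inert, take runs $A'$ and $A''$ in which $x_1$ and $x_2$ respectively reach $x$, and put $A=(A'\cap S)\cup(A''\cap S')$. Apply ($*$) to $x_1$ and to $x_2$ in run $A$. This gives $B,A_1^\circ\subseteq S$ and $B',A_2^\circ\subseteq S'$. In run $A_1^\circ\cup A_2^\circ$, the sites $x,x_1,x_2$ have the same transcripts at time $j-1$ as in run $A$. So both $x_1$ and $x_2$ lie in the shortlist of $x$. In that run $x_1$ responds to $B$ and $x_2$ responds to $B'$. As $B$ and $B'$ are unlinked, this is (E3), a contradiction.

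By Definition~\ref{def:field}, it follows that $S'\subseteq S^j_a$. Thus $S^j_a$ governs every member of $\Gamma(x)$. By \eqref{eq:gamma} it governs $x$ at time $j$. This proves (b) and the theorem.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}

\begin{proof}
\textbf{Step 1. The lower bound.}
Two sets that share an element $b$ have mutual information at least $H(U_b)>\theta$. So if $I(U_S;U_{S'})\le\theta$, the sets are disjoint, and the inequality is strict by our assumption on $\theta$. Decrease $\gamma$ so that $I(U_S;U_{S'})<(1-\gamma)\theta$ for all such pairs. Under $\Pi$, the logarithm of $d\Pi_{S\cup S'}/d(\Pi_S\otimes\Pi_{S'})$ is a sum of $d$ bounded i.i.d.\ variables with mean $I(U_S;U_{S'})$. It exceeds $(1-\gamma)\log n$ with exponentially small probability. Hence \eqref{eq:unlinked} holds with $\zeta=o(1)$, and \eqref{eq:S} is a system of receptive fields.

Take $c_1=\beta\theta/28$, so that Theorem~\ref{thm:local} applies in the range \eqref{eq:range}. Truncating the output to $[-1,1]$ does not increase $\cE$. By \eqref{eq:loc1}, the truncated output is within $o(1)$ in $L^2$, uniformly over the class, of a function of $Z_{S_L(a)}$ and the background. The background is independent of $Z$, and the columns of $Z$ are independent. Any such function therefore has error at least $\cV(S_L(a))$.

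\textbf{Step 2. The network.}
We may assume that $L\le r^2$ and $D=L+1$, since further layers can be identities. Choose $\epsilon>0$ such that every mutual information $I(U_S;U_{S'})$ that exceeds $\theta$ also exceeds $\theta+5\epsilon$. For such a pair define
\[
\iota(\sigma,\sigma')=\log\frac{\Prob\{U_S=\sigma,\ U_{S'}=\sigma'\}}{\pi_S(\sigma)\pi_{S'}(\sigma')}
\]
when the numerator is positive, and put $\iota=-M$ otherwise. Choose the constant $M\ge\theta+\epsilon$ so large that $\iota\ge-M$ everywhere and $e^{-M}\le\epsilon$. Then, for all $\sigma$ and $\sigma'$,
\begin{equation}\label{eq:mgf}
\E e^{\iota(\sigma,U_{S'})}\le1+\epsilon,\qquad \E e^{\iota(U_S,\sigma')}\le1+\epsilon .
\end{equation}

The \emph{code} of a token is the list of the one-hot vectors of its $d$ letters. After $\ell$ layers, a token of role $a$ holds a register $R_b=(R_{b,i})_{i\le d}$, with $R_{b,i}\in[0,1]^\Sigma$, for each $b\in S=S_\ell(a)$. Initially $R_a$ is its own code. Different roles use disjoint coordinates of the state. The feed-forward map computes the features
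\[
p_i(\sigma)=\max\Big\{0,\ \sum_{b\in S}R_{b,i}(\sigma_b)-|S|+1\Big\}\le\prod_{b\in S}R_{b,i}(\sigma_b),\qquad\sigma\in\Sigma^S .
\]
There is one prompt, with state zero.

Layer $\ell+1$ has a head for each pair $a\ne b$ with $I(U_{S_\ell(a)};U_{S_\ell(b)})>\theta$. In this head, tokens of role $a$ attend to tokens of role $b$ and to the prompt. The prompt has logit $0$ and value $0$. A key with features $p'$ has logit
\begin{equation}\label{eq:logit}
s=\sum_{i=1}^d\Big[\sum_{\sigma,\sigma'}p_i(\sigma)p_i'(\sigma')\big(\iota(\sigma,\sigma')+M\big)-M\Big]-3\epsilon d .
\end{equation}
This is a bilinear form plus a constant bias, which we absorb in the mask. For each new index $c\in S_{\ell+1}(a)\setminus S_\ell(a)$, fix one such $b$ with $c\in S_\ell(b)$, and let $R_c$ be the attention average of the keys' registers $R_c$. Old registers are kept.

By induction, on every input,
\begin{equation}\label{eq:convex}
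\text{each register $R_c$ is a convex combination of $0$ and codes of context tokens of role $c$.}
\end{equation}
In particular, each $p_i$ has total mass at most one. If all registers are codes, $p_i$ is the indicator of their $i$th column. The last layer outputs $\sum_\sigma p_1(\sigma)\,\E[g(U)\mid U_{S_L(a)}=\sigma]$, where undefined conditional expectations are set to zero. Registers and features lie in a cube of dimension $O(d)$. After composing the maps with the projection onto this cube, Definition~\ref{def:net} holds with $\Lambda=O(d)$.

\textbf{Step 3. The network assembles $Z_{S_L(a)}$.}
Let $N=N_{[r]}\le r(n+1)$, which is a function of the background. Define \emph{ideal states} as follows. After $\ell$ layers, the token $Z_a$ holds the codes of $Z_c$ for $c\in S_\ell(a)$. The background tokens hold the states obtained by running the network on the background alone, with mass $1/N$ on each token. These background states are independent of $Z$.

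Evaluate \eqref{eq:logit} at the ideal states. If the query is $Z_a$ and the key is $Z_b$, the brackets are i.i.d.\ with mean greater than $\theta+5\epsilon$. With probability $1-o(1)$, the unnormalized weight $e^s/N$ of this key is then at least a constant times $e^{\epsilon d}$.

Suppose instead that exactly one of the query and the key belongs to $Z$, and condition on the background. Each bracket is a fixed convex combination of $-M$ and of values of $\iota$ in which one argument is fixed and the other comes from a column of $Z$. By Jensen's inequality, \eqref{eq:mgf} and the independence of the columns,
\[
\E e^s\le(1+\epsilon)^de^{-3\epsilon d}\le e^{-2\epsilon d}.
\]
Each head has at most $2N$ such pairs. By Markov's inequality, with probability $1-o(1)$ their weights $e^s/N$ sum to at most $e^{-\epsilon d}$ in every head.

The prompt has weight one. On the above events, $Z_a$ therefore gives all but $O(e^{-\epsilon d})$ of its attention to $Z_b$, and each background token gives at most $e^{-\epsilon d}$ of its attention to $Z_b$. So one layer maps the ideal states to the next ideal states with error at most $d^{O(1)}e^{-\epsilon d}$ at every site. By the calculation in \eqref{eq:lip}, each layer is $\Lambda^7$-Lipschitz in the maximum norm over sites. After $L\le r^2$ layers, the true states are thus within $d^{O(1)}e^{-\epsilon d}$ of the ideal ones. The output is bounded and, with probability $1-o(1)$, equals $\E[y\mid Z_{S_L(a)}]+o(1)$. Its error is $\cV(S_L(a))+o(1)$.
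\end{proof}

\subsection{Proof of Theorem~\ref{thm:bayes}}

\begin{proof}
Neither splitting a block of $\cP_*$ nor merging several blocks can lower \eqref{eq:partition}. With our assumption on $\theta$, this gives, for $|\cP|\ge2$,
\begin{align}
\TC(\cP)&>(|\cP|-1)\theta\qquad\text{if $\cP$ partitions a block of $\cP_*$},\label{eq:split}\\
\TC(\cP)&<(|\cP|-1)\theta\qquad\text{if $\cP\subseteq\cP_*$}.\label{eq:merge}
\end{align}
By \eqref{eq:merge}, subsets of different blocks have mutual information less than $\theta$. Induction in \eqref{eq:S} gives $S_\ell(a)\subseteq S_*(a)$ for all $\ell$.

\textbf{Step 1. The block of $a$ can be recovered.}
Call a tuple $(x_b)_{b\in S}$ of tokens, with $x_b$ of role $b$, \emph{typical} if the empirical law of its columns is within $\delta$ of $\pi_S$ in $\ell^1$. Suppose that the tuple is assembled from independent sentences according to a partition $\cP$ of $S$. Sanov's bound \citep[Theorem 11.4.1]{cover} gives
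\begin{equation}\label{eq:sanov}
\Prob\{\text{the tuple is typical}\}\le(d+1)^{|\Sigma|^r}\exp\Big(-d\min_{\|\pi'-\pi_S\|_1\le\delta}\operatorname{KL}\Big(\pi'\,\Big\|\bigotimes_{B\in\cP}\pi_B\Big)\Big).
\end{equation}
By lower semicontinuity, the minimum tends to $\TC(\cP)$ as $\delta\to0$.

Take $S=S_*(a)$, and search the context for a typical tuple with $x_a=Z_a$. The tuple $Z_S$ is typical with probability $1-o(1)$. Any other tuple splits $S$, by sentence of origin, into a partition $\cP$ with $|\cP|\ge2$. The block containing $a$ comes from $Z$, so there are at most $n^{|\cP|-1}$ tuples for each $\cP$. By \eqref{eq:split} and \eqref{eq:sanov}, for small fixed $\delta$ none of them is typical, with probability $1-o(1)$. So $Z_S$ is recovered, and $\cE(\varphi_\rho)\le\cV(S)+o(1)$.

\textbf{Step 2. The other blocks cannot be used.}
Let $B_1=S_*(a),B_2,\dots,B_k$ be the blocks of $\cP_*$. If $k=1$, then $\cV(B_1)=0$ and there is nothing to prove. Otherwise, reveal to the predictor:
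\begin{itemize}
\item the tuple $Z_{B_1}$;
\item all background fragments whose type is not among $B_2,\dots,B_k$;
\item for each $i\ge2$, a list $Y_{i,1},\dots,Y_{i,n_i}$ consisting of $Z_{B_i}$ and the background fragments of type $B_i$, in uniformly random order.
\end{itemize}
These data determine the input. Condition on the types and bits of the background. With probability $1-o(1)$, every $n_i$ is at least $2^{-r-2}n$. The fragments in the second item are independent of everything else and can be ignored.

Fix $u$ with $\pi(u)>0$. Let $P_u$ be the law of $Z_{B_1}$ and the lists, given $U^{(1)}=u$. Let $P_u^0$ give $Z_{B_1}$ the same law, but make all list entries independent of it and of each other, with laws $\Pi_{B_i}$. We show that $\|P_u-P_u^0\|_{\mathrm{TV}}\to0$. This suffices, because under the laws $P_u^0$ the lists are independent of $(U^{(1)},Z_{B_1})$, and the Bayes error is then $\cV(B_1)$.

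We use a truncated second moment. Let $f$ be the density of $\Pi(\cdot\mid U^{(1)}=u)$ with respect to the product of its $B_1$-marginal and $\Pi_{B_2},\dots,\Pi_{B_k}$. Then
\[
\frac{dP_u}{dP_u^0}=\frac1{n_2\cdots n_k}\sum_{j_2,\dots,j_k}f(Z_{B_1},Y_{2,j_2},\dots,Y_{k,j_k}).
\]
For $\cI\subseteq[k]$ containing $1$, let $f_\cI$ be the corresponding density of the marginal on the blocks in $\cI$. Thus $f_{\{1\}}=1$. Under $\Pi(\cdot\mid U^{(1)}=u)$, the variable $d^{-1}\log f_\cI$ converges in probability to $\TC(\{B_i\}_{i\in\cI})$. By \eqref{eq:merge}, for some $\epsilon>0$ the event
\[
E=\big\{f_\cI\le e^{d((|\cI|-1)\theta-\epsilon)}\text{ for all }\cI\ni1\text{ with }|\cI|\ge2\big\}
\]
has probability $1-o(1)$ under this law.

Let $W$ be the above average with $f$ replaced by $f1_E$, and let $\E^0$ denote expectation under $P_u^0$. Then $\E^0W=1-o(1)$. Consider two terms of $W$ whose indices agree exactly on $\cI\setminus\{1\}$. They are conditionally independent given their common entries. The conditional mean of each is at most $f_\cI$, and it vanishes if $f_\cI$ violates its bound in $E$. The expectation of their product is therefore at most $1$ if $|\cI|=1$, and at most $e^{d((|\cI|-1)\theta-\epsilon)}$ otherwise. Such pairs form a fraction $O(n^{-(|\cI|-1)})$ of all pairs. Hence
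\[
\E^0W^2\le1+O(e^{-\epsilon d}),
\]
and $\E^0|W-1|\to0$. Since $dP_u/dP_u^0\ge W$ and this density has mean one, the total variation distance tends to zero. We conclude that $\cE(\varphi_\rho)=\cV(S_*(a))+o(1)$.

\textbf{Step 3. Consequences.}
Subtract this value from the one in Theorem~\ref{thm:exact}. Since $S_L(a)\subseteq S_*(a)$, orthogonality of conditional expectations gives \eqref{eq:main}. If $S_\infty(a)=S_*(a)$, its main term vanishes for $L=r^2$. Conversely, let $b\in S_*(a)\setminus S_\infty(a)$. Then $U_b$ is not a function of $U_{S_\infty(a)}$, since otherwise $I(U_{S_\infty(a)};U_{S_\infty(b)})\ge H(U_b)>\theta$ and $b$ would belong to $S_\infty(a)$. Taking $g$ to be an injective function of $U_b$ keeps the main term bounded away from zero for all $L$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:query}}

\begin{proof}
Put $n'=\lfloor n^{1+\gamma/2}\rfloor$, and assign each word of $\Sigma^d$ to one of $n'$ buckets, uniformly and independently. Since $H(U_b)>\theta$, the token $Z_b$ differs from all background tokens with probability $1-o(1)$. It then shares a bucket with a background token of role $b$ with probability at most $n/n'=o(1)$. Fix an assignment for which, with probability $1-o(1)$, no such collision occurs for any $b$.

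Keep the prompt of the network in the proof of Theorem~\ref{thm:exact}, and add one prompt for each pair of a role and a bucket. For large $d$ there are at most $n^{1+\gamma}$ prompts. Replace each self-attention layer by two query layers. In the first, each new prompt stores, in separate coordinates, the average state of the context tokens with its role and bucket. An empty bucket gives zero. In the second, the tokens attend to these prompts in place of the original keys, with weight $e^s/n$, where $s$ is given by \eqref{eq:logit}. The original prompt keeps weight one. We still have $\Lambda=O(d)$.

Define the ideal background states by running this network on the background alone. They are independent of $Z$. Averaged features still have mass at most one, and the background occupies at most $rn$ prompts. In each head the empty prompts have total weight at most $(n'/n)e^{-Md}\le e^{-\epsilon d}$. When there is no collision, the prompt of $Z_b$ holds exactly the state of $Z_b$. The estimates of Step 3 in the proof of Theorem~\ref{thm:exact} therefore apply, and the error is $\cV(S_L(a))+o(1)$.
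\end{proof}

\subsection{Proof of Theorem~\ref{thm:scalar}}

\begin{proof}
A tuple of background tokens with roles $1,\dots,r$ comes from at least two sentences. For each partition $\cP$ there are at most $n^{|\cP|}$ such tuples. By the hypothesis and \eqref{eq:sanov}, for small fixed $\delta$ the background contains no typical tuple, with probability $1-o(1)$. The sentence $Z$ is typical with probability $1-o(1)$. Hence $\cE(\varphi_\rho)\to0$, and it remains to compute $\inf\cE(\varphi)$.

Suppose that no $S_L(a)$ equals $[r]$. Then all these sets belong to $\cF$, and \eqref{eq:loc2} applies as in the proof of Theorem~\ref{thm:exact}. Uniformly over the class,
\[
\cE(\varphi)=\tfrac12\E\big[(1-\varphi(\mu_{[r]}))^2+\varphi(\mu_\emptyset)^2\big]
\ge\tfrac14\E\big(1-\varphi(\mu_{[r]})+\varphi(\mu_\emptyset)\big)^2\ge\tfrac14-o(1).
\]
The constant $1/2$ has error $1/4$.

Suppose now that $S_L(a)=[r]$. Use the first $L$ layers of the network in the proof of Theorem~\ref{thm:exact}, whose analysis did not depend on $\cF$. At tokens of role $a$, let the last feed-forward map also compute
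\[
\alpha=\sum_{c\le r}\sum_{i\le d}\Big(1-\max_{\sigma\in\Sigma}R_{c,i}(\sigma)\Big),\qquad
\alpha'=\Big\|\frac1d\sum_{i\le d}p_i-\pi\Big\|_1,\qquad
\chi=\max\Big\{0,\ 1-2\alpha-\frac{2\alpha'}\delta\Big\}.
\]
At other tokens put $\chi=0$.

We claim that $\chi>0$ forces the context to contain a typical tuple. Let $z_c$ be the word obtained by choosing a largest entry of each $R_{c,i}$. By \eqref{eq:convex}, the inner sum in $\alpha$ is an average of the Hamming distances from $z_c$ to context tokens of role $c$, where the zero vector contributes $d$. Since $\alpha<1/2$, one of these distances is zero. So each $z_c$ occurs in the context with role $c$. Moreover, the $\ell^1$ distances between the $p_i$ and the indicators of the columns of $(z_c)_{c\le r}$ sum to at most $2\alpha<1$. The empirical column law is therefore within $\delta/2+1/d\le\delta$ of $\pi$, which proves the claim.

With probability $1-o(1)$, it follows that $\chi$ vanishes at every token when the input is $\mu_\emptyset$. When the input is $\mu_{[r]}$, both $\alpha$ and $\alpha'$ tend to zero in probability at $Z_a$, so $\chi\ge1/2$ there with probability $1-o(1)$.

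Add one query layer in which the prompt attends to the context with score $8\theta d\chi$ and value $\min\{1,4\chi\}$, and output the result. In the first case the output is zero. In the second, tokens with $\chi<1/4$ have total weight at most $e^{2\theta d}$, while $Z_a$ has weight at least $e^{4\theta d}/(r(n+1))$. The output is then $1-o(1)$. It always lies in $[0,1]$, so $\cE(\varphi)\to0$. This network has $\Lambda=O(d)$, and we take $C_1$ large enough to cover the constructions for Theorems~\ref{thm:exact}, \ref{thm:query} and~\ref{thm:scalar}.
\end{proof}

\section*{Appendix}

The following is the switching lemma of \citet{hastad}, in a form that identifies the first true conjunction. We give Razborov's encoding proof, as presented by \citet{beame}.

\begin{lemma}\label{lem:switch}
Let $E_1,E_2,\dots$ be a finite list of conjunctions, each of at most $w$ literals on distinct variables. Let $f(\xi)$ be the index of the first true conjunction, or $\infty$ if there is none. Independently leave each variable free with probability $p\le1/2$, and otherwise set it to a fair bit. Then, for each integer $\nu\ge1$, the restriction of $f$ has a decision tree of depth less than $\nu$ with probability at least $1-(16pw)^\nu$.
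\end{lemma}

\begin{proof}
Given a restriction $\varrho$, use the following tree. Take the first conjunction that is not yet falsified and query its remaining free variables. Stop if it is true, and otherwise repeat until the list is exhausted. Suppose this tree has a path with at least $\nu$ queries. Take the first such path and cut it after $\nu$ queries. The queried variables form consecutive nonempty groups $V_1,\dots,V_k$, belonging to conjunctions $E_{i_1},\dots,E_{i_k}$.

Extend $\varrho$ to $\varrho^*$ by setting the variables of each $V_l$ to satisfy their literals in $E_{i_l}$. For each queried variable, record its position in its conjunction, its value on the path, and whether it ends its group. There are at most $(4w)^\nu$ records.

The restriction $\varrho^*$ and the record determine $\varrho$. Indeed, $E_{i_1}$ is the first conjunction not falsified by $\varrho^*$, and the record then identifies $V_1$. After $V_1$ is reset to its values on the path, the first conjunction not falsified is $E_{i_2}$, and so on. Finally,
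\[
\Prob(\varrho)=\Big(\frac{2p}{1-p}\Big)^\nu\Prob(\varrho^*)\le(4p)^\nu\Prob(\varrho^*).
\]
Summing over all records and all $\varrho^*$ gives the bound $(16pw)^\nu$.
\end{proof}

\end{document}
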